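# A Short Proof of the Optimal Rates for Dual Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uribe, Lee, Gasnikov and Nedić bounded the number of communication rounds that Nesterov's method, run on the dual problem, needs to minimize a sum of convex functions over a network. Their result has four cases, according to whether the sum is smooth and whether it is strongly convex. We give a short, self-contained proof of all four, for the same algorithm, parameters and output. After a change of variables, acceleration follows from one use of the basic inequality for a gradient step on a convex function. One estimate then gives both primal guarantees, and the four cases follow by substitution.

## 1. Introduction

Distributed optimization grew out of early work on consensus and asynchronous computation [4, 16]. Distributed subgradient methods [10] handle general convex objectives, but they are slow. For smooth and strongly convex objectives, Scaman, Bach, Bubeck, Lee and Massoulié [14] obtained optimal rates by running Nesterov's Fast Gradient Method (FGM) on the dual problem. Uribe, Lee, Gasnikov and Nedić [17] extended this approach to the problem

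$$\min_{\mathbf x\in\mathbb R^n}\ \sum_{i=1}^m f_i(\mathbf x)\tag{1}$$

when smoothness, strong convexity, or both are missing. Here each $f_i:\mathbb R^n\to\mathbb R$ is convex and is known only to agent $i$.

The proofs in [17] delegate most of the work to other papers. They use Nesterov's convergence theorem [11], Danskin's theorem, the duality between smoothness and strong convexity, and complexity results for regularized duals [5, 6]. The extended version [18], which uses a variable momentum, gives more detail along the same route. We prove the four theorems of [17] from the definitions and the Lagrange multiplier rule. Table 1 compares the two routes.

| Step | In [17, 18] | Here |
|---|---|---|
| Accelerated rate | Estimate sequences [11] | One gradient-step inequality (Lemma 3.3) |
| Gradient and curvature of the dual | Danskin's theorem and conjugacy theorems | One identity (Lemma 3.4) |
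| Size of the dual iterates | A separate result from [5] | Triangle inequality |
| Primal guarantees | Case by case, using [5, 6] | One estimate (Proposition 4.1) |

*Table 1. Ingredients of the two proofs.*

The main simplification is in the first row. The shortest proofs of the accelerated rate that we know use a potential function [1, 3, 9, 19, 20]. They combine a descent inequality, convexity at the previous iterate and strong convexity, and then cancel the quadratic terms left over. In the variables used below, there are no such terms.

Several ideas are borrowed.

- Subtracting the strong convexity around the minimizer gives the *shifted objective* of Zhou, So and Cheng [21].
- Pokutta and Stellato [12, §3] use this shift together with the same rescaling of the iterates, to describe worst-case trajectories.
- Comparing with a point between the iterate and the minimizer is classical [2, 15], as is the quadratic term of our potential [19]. A related short argument for the merely convex case is presented in [7, §4.5].
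- Regularizing both the primal and the dual, and certifying a primal point by a small dual gradient, come from [5, 6].

What we add is the observation that this change of variables reduces the proof of acceleration to one inequality, together with a single treatment of the four cases.

Section 2 sets up the network problem. Section 3 proves the two lemmas, and Section 4 proves the main results. Section 5, which the proofs do not use, settles two points about how the statements of [17] must be read. Section 6 concludes.

**Notation.** All norms are Euclidean, and $\partial$ denotes the subdifferential. The symbols $O$ and $\tilde O$ refer to $\varepsilon\to0$, and $\tilde O$ hides logarithmic factors.

## 2. Problem Statement

Let $\bar W$ be the Laplacian of a connected undirected graph on $m\ge2$ nodes. Put $W=\bar W\otimes I_n$ and $A=\sqrt W$. Let $\lambda_{\max}$ and $\lambda_{\min}$ be the largest and the smallest positive eigenvalues of $W$, and let $\chi=\lambda_{\max}/\lambda_{\min}$. On the subspace $\mathcal Y=\operatorname{range}A$ we have

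$$\lambda_{\min}\|y\|^2\le\|Ay\|^2\le\lambda_{\max}\|y\|^2 .$$

For $x=(x^1,\dots,x^m)\in\mathbb R^{mn}$, the equation $Ax=0$ says that all blocks agree. So (1) is equivalent to

$$\min_{Ax=0}F(x),\qquad F(x)=\sum_{i=1}^m f_i(x^i).\tag{2}$$

We assume that (2) has a solution $x^*$.

Suppose that a finite convex function $G$ attains its minimum over $\ker A$ at $x_G$. By the multiplier rule [13, Theorem 27.4], some subgradient at $x_G$ is orthogonal to $\ker A$. That is, $Ay\in\partial G(x_G)$ for some $y$. These vectors $y$ are the dual solutions. The one of least norm, $y_G$, lies in $\mathcal Y$. Hence, as in [8],

$$R_G:=\|y_G\|\le\frac{\max\{\|s\|:s\in\partial G(x_G)\}}{\sqrt{\lambda_{\min}}}.\tag{3}$$

## 3. Preliminaries

**Definition 3.1.** A function $G$ is *$\mu$-strongly convex* if the left inequality in

$$\tfrac\mu2\|d\|^2\le G(x+d)-G(x)-\langle s,d\rangle\le\tfrac L2\|d\|^2\tag{4}$$

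holds for all $x$, $d$ and $s\in\partial G(x)$. It is *$L$-smooth* if its gradient is $L$-Lipschitz, which gives the right inequality by integration. We allow $L=\infty$, meaning that no smoothness is assumed.

**Definition 3.2.** A point $x$ is *$(\varepsilon,\tilde\varepsilon)$-optimal* for (2) if $F(x)-F(x^*)\le\varepsilon$ and $\|Ax\|\le\tilde\varepsilon$.

Let $\psi$ be a function on a Euclidean space such that, for constants $0<\sigma\le\ell$ and all $y,v$,

$$\tfrac\sigma2\|v\|^2\le\psi(y+v)-\psi(y)-\langle\nabla\psi(y),v\rangle\le\tfrac\ell2\|v\|^2.\tag{5}$$

Put $\kappa=\ell/\sigma$ and $q=1/\sqrt\kappa$. The FGM starts from $\tilde y_0=y_0$ and iterates

$$y_{k+1}=\tilde y_k-\frac1\ell\nabla\psi(\tilde y_k),\qquad \tilde y_{k+1}=y_{k+1}+\frac{1-q}{1+q}\,(y_{k+1}-y_k).\tag{6}$$

**Lemma 3.3.** *If $\hat y$ is the minimizer of $\psi$, then $\|y_N-\hat y\|\le3\sqrt\kappa\,e^{-N/(2\sqrt\kappa)}\|y_0-\hat y\|$.*

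*Proof.* Translate so that $\hat y=0$ and $\psi(0)=0$. If $q=1$, then $\psi=\frac\ell2\|\cdot\|^2$ and $y_N=0$ for $N\ge1$. Otherwise put

$$\rho=1-q,\qquad h(y)=\frac{\psi(y)-\frac\sigma2\|y\|^2}{\ell-\sigma},\qquad p_k=\frac{y_k}{1-q^2},\qquad p_{-1}=p_0 .$$

The function $h$ satisfies (5) with constants $0$ and $1$. In particular, it is convex and $0\le h(y)\le\frac12\|y\|^2$. In these variables, (6) reads

$$p_{k+1}=\tilde y_k-\nabla h(\tilde y_k),\qquad \tilde y_k-\rho p_k=\rho\,(p_k-\rho p_{k-1}).$$

For any gradient step $p=t-\nabla h(t)$ and any point $u$, the two bounds on $h$ at $t$ give

$$h(p)-h(u)\le\langle t-p,\,p-u\rangle+\tfrac12\|t-p\|^2=\tfrac12\|t-u\|^2-\tfrac12\|p-u\|^2 .$$

Take $t=\tilde y_k$ and $u=\rho p_k$. Since $h(\rho p_k)\le\rho h(p_k)$, we obtain

$$h(p_{k+1})+\tfrac12\|p_{k+1}-\rho p_k\|^2\ \le\ \rho\,h(p_k)+\tfrac{\rho^2}2\|p_k-\rho p_{k-1}\|^2.\tag{7}$$

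So the quantity $h(p_k)+\frac12\|p_k-\rho p_{k-1}\|^2$ contracts by the factor $\rho$ at each step. It starts at no more than $\|p_0\|^2$, and hence $\|p_k-\rho p_{k-1}\|\le\sqrt2\,\rho^{k/2}\|p_0\|$. Unrolling this recursion gives

$$\|p_N\|\le\sqrt2\,\|p_0\|\sum_{k=0}^N\rho^{N-k}\rho^{k/2}\le\frac{\sqrt2\,\rho^{N/2}}{1-\sqrt\rho}\,\|p_0\| .$$

Finally, $1-\sqrt\rho\ge q/2$ and $\rho\le e^{-q}$. ∎

Now let $G(x)=\sum_i g_i(x^i)$ be $\mu$-strongly convex and $L_G$-smooth, with $0<\mu\le L_G\le\infty$. It will be either $F$ or a regularization of $F$. Define

$$x(z)=\arg\max_x\{\langle z,x\rangle-G(x)\},$$

so that $x=x(z)$ exactly when $z\in\partial G(x)$. As in [17], we assume that $G$ is *dual-friendly*, meaning that the agents can evaluate this map. For $\delta\ge0$, the regularized dual function on $\mathcal Y$ is

$$\psi(y)=\max_x\{\langle Ay,x\rangle-G(x)\}+\tfrac\delta2\|y\|^2 .$$

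Its constants are

$$K=\frac{\lambda_{\max}}\mu,\qquad \ell=K+\delta,\qquad \sigma=\frac{\lambda_{\min}}{L_G}+\delta .$$

**Lemma 3.4.** *The function $\psi$ satisfies (5) on $\mathcal Y$, with $\nabla\psi(y)=Ax(Ay)+\delta y$. Moreover, if $x=x(Ay)$ and $x'=x(Ay')$, then*

$$\|Ax-Ax'\|^2\le K\,\langle y-y',\,Ax-Ax'\rangle.\tag{8}$$

*Proof.* Write the maximization variable in $\psi(y+v)$ as $x+d$. This gives

$$\psi(y+v)-\psi(y)-\langle Ax+\delta y,v\rangle=\tfrac\delta2\|v\|^2+\max_d\Big\{\langle Av,d\rangle-\big[G(x+d)-G(x)-\langle Ay,d\rangle\big]\Big\}.$$

By (4), the bracket lies between $\frac\mu2\|d\|^2$ and $\frac{L_G}2\|d\|^2$. So the maximum lies between $\|Av\|^2/(2L_G)$ and $\|Av\|^2/(2\mu)$. (If $L_G=\infty$, take $d=0$ for the lower bound.) This proves (5) and identifies the gradient.

Adding the strong convexity inequalities at $x$ and $x'$ gives $\mu\|x-x'\|^2\le\langle Ay-Ay',x-x'\rangle$, which implies (8). ∎

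## 4. Main Results

Run (6) on $\psi$ from $y_0=0$, and set $z_k=Ay_k$ and $\tilde z_k=A\tilde y_k$. Agent $i$ then computes

$$z^i_{k+1}=\tilde z^i_k-\frac1\ell\Big(\sum_{j=1}^m\bar W_{ij}\,x^j(\tilde z^j_k)+\delta\tilde z^i_k\Big),\qquad \tilde z^i_{k+1}=z^i_{k+1}+\frac{1-q}{1+q}\,(z^i_{k+1}-z^i_k).\tag{9}$$

This is the algorithm of [17]. Each iteration takes one exchange between neighbors, and the output is $x_N=x(z_N)$. The next estimate covers all four cases.

**Proposition 4.1.** *Let $\varepsilon,R>0$ satisfy $R\ge R_G$ and $0\le\delta\le\varepsilon/R^2$, and suppose that $\sigma>0$. Put $T=1+KR^2/\varepsilon$. If*

$$N\ge2\sqrt\kappa\,\ln\big(12\sqrt\kappa\,T^2\big),\tag{10}$$

*then $\|Ax_N\|\le\varepsilon/R$ and $G(x_N)-G(x^*)\le\varepsilon/2$.*

*Proof.* Let $\hat y$ minimize $\psi$ and let $\hat x=x(A\hat y)$, so that $A\hat x=-\delta\hat y$. Note that $Ax(Ay_G)=Ax_G=0$. If $\delta=0$, this shows that $\hat y=y_G$. If $\delta>0$, then (8) for the pair $\hat y,y_G$ gives $\delta^2\|\hat y\|^2\le K\delta\,(R\|\hat y\|-\|\hat y\|^2)$. In both cases,

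$$\|\hat y\|\le\frac{KR}{K+\delta}\le R,\qquad \|A\hat x\|\le\frac{K\delta R}{K+\delta}\le\frac\varepsilon R\Big(1-\frac1T\Big).$$

The last step replaces $\delta$ by its largest allowed value $\varepsilon/R^2$.

Let $r=\|y_N-\hat y\|$. Lemma 3.3 and (10) give $r\le R/(4T^2)$. Since $\ell\le T\varepsilon/R^2$, we get $\ell r\le\varepsilon/(4RT)$. By (8), $\|Ax_N-A\hat x\|\le Kr$, and therefore

$$\|Ax_N\|\le\|A\hat x\|+\ell r\le\varepsilon/R .$$

We also have $\|Ax_N+\delta y_N\|\le Kr+\delta r=\ell r$ and $\|y_N\|\le2R$. Since $Ay_N\in\partial G(x_N)$ and $Ax^*=0$,

$$G(x_N)-G(x^*)\le\langle y_N,Ax_N\rangle\le\langle y_N,Ax_N+\delta y_N\rangle\le2R\,\ell r\le\varepsilon/2 .\qquad∎$$

In the four theorems, $R=R_G$ is the norm of the least dual solution for the function $G$ that is dualized. We assume $R>0$, since otherwise the starting point $x(0)$ already solves (2).

### 4.1. $F$ is $L$-smooth and $\mu$-strongly convex

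**Theorem 4.2 (Case 1).** *Let $F$ be $L$-smooth and $\mu$-strongly convex. Run (9) with $G=F$ and $\delta=0$. Then $x_N$ is $(\varepsilon,\varepsilon/R)$-optimal for all $N\ge N_1$, where*

$$N_1=O\left(\sqrt{\frac L\mu\,\chi}\ \log\frac{\lambda_{\max}R^2}{\mu\varepsilon}\right).$$

*Proof.* Apply Proposition 4.1 with $\kappa=L\chi/\mu$ and $T=1+\lambda_{\max}R^2/(\mu\varepsilon)$, and let $N_1$ be the right side of (10). Once $\varepsilon$ is small enough that $T\ge\sqrt\kappa$, we have $N_1\le6\sqrt\kappa\ln(3T)$. ∎

### 4.2. $F$ is $\mu$-strongly convex and $M$-Lipschitz

No function has both properties on the whole space. We need the Lipschitz bound only near $x^*$.

**Theorem 4.3 (Case 2).** *Let $F$ be $\mu$-strongly convex, and $M$-Lipschitz near $x^*$. Run (9) with $G=F$, $L_G=\infty$ and $\delta=\varepsilon/R^2$. Then $x_N$ is $(\varepsilon,\varepsilon/R)$-optimal for all $N\ge N_2$, where*

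$$N_2=\tilde O\left(\sqrt{\frac{M^2}{\mu\varepsilon}\,\chi}\right).$$

*Proof.* By (3), $\kappa=T\le1+\chi M^2/(\mu\varepsilon)$. Proposition 4.1 applies for all $N\ge N_2=5\sqrt\kappa\ln(3\kappa)$. ∎

### 4.3. $F$ is $L$-smooth

In the last two cases we regularize $F$ as in [17]. Let $c$ be an unconstrained minimizer of $F$, written $x^*(z_0)$ there, and let $R_x=\|x^*-c\|$. We may assume $R_x>0$. Put

$$G(x)=F(x)+\tfrac\mu2\|x-c\|^2,\qquad\mu=\varepsilon/R_x^2.\tag{11}$$

Then, for every $x$,

$$F(x)-F(x^*)\le G(x)-G(x^*)+\varepsilon/2,\qquad\text{and}\qquad\|x_G-c\|\le R_x.\tag{12}$$

The first inequality is immediate. The second follows from $G(x_G)\le G(x^*)$ and $F(x_G)\ge F(x^*)$.

**Theorem 4.4 (Case 3).** *Let $F$ be convex and $L$-smooth. Run (9) with $G$ from (11), $L_G=L+\mu$ and $\delta=0$. Then $x_N$ is $(\varepsilon,\varepsilon/R)$-optimal for all $N\ge N_3$, where*

$$N_3=\tilde O\left(\sqrt{\frac{LR_x^2}\varepsilon\,\chi}\right).$$

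*The same holds with $R_F$ in place of $R$.*

*Proof.* Here $\kappa=\chi(1+LR_x^2/\varepsilon)$. Since $\nabla F(c)=\nabla G(c)=0$, (3) and (12) show that both $R_F$ and $R_G$ are at most $R'=(L+\mu)R_x/\sqrt{\lambda_{\min}}$. Apply Proposition 4.1 with $R'$, for which $T=1+\kappa^2/\chi\le2\kappa^2$, and then use (12). One can take $N_3=9\sqrt\kappa\ln(3\kappa)$. ∎

### 4.4. $F$ is $M$-Lipschitz

**Theorem 4.5 (Case 4).** *Let $F$ be convex and $M$-Lipschitz. Run (9) with $G$ from (11), $L_G=\infty$ and $\delta=\varepsilon/R^2$. Then $x_N$ is $(\varepsilon,\varepsilon/R)$-optimal for all $N\ge N_4$, where*

$$N_4=\tilde O\left(\sqrt{\frac{M^2R_x^2}{\varepsilon^2}\,\chi}\right).$$

*Proof.* By (3) and (12), $R\le(M+\mu R_x)/\sqrt{\lambda_{\min}}$. Hence $\kappa=T\le1+\chi(1+MR_x/\varepsilon)^2$. Apply Proposition 4.1 and (12), with $N_4=5\sqrt\kappa\ln(3\kappa)$. ∎

### 4.5. A summary

Table 2 collects the explicit bounds, which hold for every $\varepsilon>0$.

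| Property of $F$ | Bound on $\kappa$ | Sufficient number of iterations |
|---|---|---|
| Strongly convex and smooth | $\chi L/\mu$ | $2\sqrt\kappa\ln(12\sqrt\kappa\,T^2)$ |
| Strongly convex and Lipschitz | $1+\chi M^2/(\mu\varepsilon)$ | $5\sqrt\kappa\ln(3\kappa)$ |
| Smooth | $\chi(1+LR_x^2/\varepsilon)$ | $9\sqrt\kappa\ln(3\kappa)$ |
| Lipschitz | $1+\chi(1+MR_x/\varepsilon)^2$ | $5\sqrt\kappa\ln(3\kappa)$ |

*Table 2. Communication rounds, with $T=1+\lambda_{\max}R^2/(\mu\varepsilon)$.*

## 5. Two Remarks on the Statements

The statements of [17] admit two stronger readings. We show that both are false, so that nothing valid was lost by excluding them.

**The meaning of $R$ in Case 4.** One could take $R=R_F$ instead of $R_G$, both in $\delta$ and in the tolerance. The conclusion then fails by a constant factor. Take two agents with $f_1(t)=|t+1|$ and $f_2(t)=|t-1|$, and let $x^*=0$ and $\varepsilon=1$. Then $R_F=1$, $\mu=\frac12$ and $\delta=1$. The outputs converge to $\hat x=(-\frac35,\frac35)$, and $\|A\hat x\|=\frac65>\varepsilon/R_F$.

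Only a constant is lost under this reading. With $R=R_F$, monotonicity of $\partial F$ between $\hat x$ and $x^*$ gives

$$0\le\langle\hat y-y_F,A\hat x\rangle-\mu\langle\hat x-c,\hat x-x^*\rangle\le\delta\,(R\|\hat y\|-\|\hat y\|^2)+\varepsilon/4 .$$

So $\|\hat y\|\le\frac54R$. The proof of Proposition 4.1 now gives $\ell r\le\frac{5\varepsilon}{16R}$ and $\|y_N\|\le\frac{25}{16}R$, and hence an $(\varepsilon,2\varepsilon/R_F)$-optimal point. Running the method with $\varepsilon/2$ yields an $(\varepsilon,\varepsilon/R_F)$-optimal point. By (3), the complexity is again that of Theorem 4.5.

**The logarithm in Case 1.** The bound (10) contains a term $\sqrt\kappa\ln\kappa$, which is absorbed as $\varepsilon\to0$. For the iteration (9), it cannot simply be deleted when $\varepsilon$ is fixed and $\kappa\to\infty$.

**Proposition 5.1.** *For every $\tau>0$ there are problems with $m=n=2$, $\mu=1$, $R=\sqrt2$ and $\kappa\to\infty$ such that $F(x_N)-F(x^*)\to\infty$ at $N=\lceil\tau\sqrt\kappa\rceil$.*

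*Proof.* Let $U(t)=\frac12te^{-t}$ and $V(t)=\frac1{2\omega}e^{-t}\sin\omega t$. Choose $\omega$ slightly larger than $\pi/\tau$, so that $V'<0$ on $[\pi/\omega,\tau]$. Then $V(\tau)<0$ is the strict minimum of $V$ on $[0,\tau]$. Write $s_-=\min(s,0)$ and, for $d>0$ chosen below, put

$$g(u,v)=\tfrac{q^2}2\big(u^2+(1+\omega^2)v^2\big)+\tfrac18(u+v)_-^2+\tfrac18(v+d)_-^2 .$$

For small $q$, this function is $q^2$-strongly convex and $1$-smooth.

Let $b=(1,1)$, let $f_1$ be the convex conjugate of $g(\cdot-b)$, and let $f_2(x)=f_1(-x)$. Then $\mu=1$, $L=\kappa=q^{-2}$, $x^*=0$ and $R=\sqrt2$. By symmetry $z_k^2=-z_k^1$, and $w_k=(u_k,v_k)=z_k^1-b$ follows (6) for $g$, with step $1$, from $w_0=-b$. Moreover,

$$F(x_N)-F(x^*)=2\big(\langle w_N+b,\nabla g(w_N)\rangle-g(w_N)\big).\tag{13}$$

First omit the last term of $g$. Direct computation gives $w_1=-b/2+O(q)$ and $w_2=O(q)$ as $q\to0$. From then on, as long as $\tilde u_k+\tilde v_k\ge0$, the recurrence is linear. In the variables $(qw_k,\,w_k-w_{k-1})$ it is Euler's scheme with step $q$, up to $O(q^2)$ per step, for

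$$U''+2U'+U=0,\qquad V''+2V'+(1+\omega^2)V=0 .$$

So these variables are within $O(q)$ of $(U,V)(qk)$ and $(U',V')(qk)$, uniformly for $2\le k\le N$. The condition $\tilde u_k+\tilde v_k\ge0$ holds throughout, because $(U+V)'(0)=1$ and $U+V>0$ on $(0,\tau]$.

Now restore the last term, with $d=-\tilde v_{N-2}>0$. By the choice of $\omega$, we have $\tilde v_k\ge-d$ for all $k\le N-2$, so only the final step changes. Since $\tilde v_{N-1}+d\to V'(\tau)$, that step gives $v_N+d\to\frac34V'(\tau)$. Thus $g(w_N)$ stays bounded and $\nabla g(w_N)\to(0,\frac3{16}V'(\tau))$. By (13),

$$q\,\big(F(x_N)-F(x^*)\big)\to\tfrac38V(\tau)V'(\tau)>0 .\qquad∎$$

## 6. Discussion and Conclusions

**Why the argument is short.** On the quadratic $\frac\sigma2\|y\|^2$, the recurrence (6) has $\rho=1-q$ as a double characteristic root. The change of variables in Lemma 3.3 separates this linear motion from the rest of the objective. What remains is a gradient step on a convex function, and (7) is the usual inequality for such a step. The lemma bounds distances rather than function values. So the primal guarantees need only be checked at the limit point, with a small margin.

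**Scope.** We have proved the four upper bounds that form the main results of [17], with explicit constants and for every iterate past the stated threshold. As in [17], the method needs the problem constants and the map $x(\cdot)$. We have not revisited the lower bounds [14] or the extensions discussed in the later sections of [17].
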